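\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PS}{\texttt{PowerSGD}}
\newcommand{\PSP}{\texttt{PowerSGD+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DF}{\Delta F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{From Momentum SGD to Preconditioned Optimizers:\\ The Exact Convergence Rate of PowerSGD+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank compression method \PSP\ of Xie, Chen and Yuan is known to converge when the gradients are bounded and the base optimizer is momentum SGD. We remove both restrictions and determine the rate. Allow any preconditioner with spectrum in $[1/\kappa,1]$, which may change at every step and depend on the current sample. With the best constant learning rate and momentum, the worst-case mean squared gradient norm is of exact order
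\[
\min\Big\{L\DF,\ \kappa\sqrt{\frac{L\sigma^2\DF}{NT}}+\kappa^{3/2}\,\frac{\tau L\DF}{\delta T}\Big\},
\]
where $\tau$ is the restart period and $\delta\le1/3$ is the rank ratio. For momentum SGD, this replaces the known $T^{-2/3}$ compression term by a tight $T^{-1}$ term. For large $\kappa$, a momentum window of order $\sqrt\kappa\,\tau/\delta$ is necessary and sufficient for convergence with exact gradients. A centering step, which costs no communication or memory, lowers $\kappa^{3/2}$ to $\kappa$. The analysis also gives linear speedup for Adam, Signum and Muon without bounded gradients.
\end{abstract}

\section{Introduction}
In data-parallel training, $N$ nodes jointly fit a weight matrix by solving
\begin{equation}\label{prob}
\min_{\bm X\in\mathbb R^{m\times n}} f(\bm X):=\frac1N\sum_{i=1}^N f_i(\bm X),\qquad f_i(\bm X):=\E_{\xi\sim\mathcal D_i}[F(\bm X;\xi)],
\end{equation}
where $m\ge n$ and the distributions $\mathcal D_i$ may differ. Averaging the local gradients at every step is expensive. They are therefore often quantized \cite{seide,qsgd}, sparsified \cite{sparse}, or projected to low rank.

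\PS\ \cite{vogels} computes a rank-$r$ projection by one warm-started power step. Xie, Chen and Yuan \cite{xie} showed that it can fail to converge. They proposed \PSP, which recomputes the projection by a singular value decomposition (SVD) every $\tau$ steps. Let $\delta=r/n$. Their main theorem takes momentum SGD (MSGD) with momentum $\mu$ as the base optimizer and assumes a bound $G^2$ on the second moment of the gradient. It bounds the mean squared gradient norm by
\begin{equation}\label{old}
\sqrt{\frac{32L\sigma^2\DF}{NT}}+\frac{8L\DF}{T}+6\sqrt[3]{274}\,\Big(\frac{L\tau G\DF}{\delta(1-\mu)T}\Big)^{2/3}.
\end{equation}

In applications, including the language model experiments of \cite{xie}, the compressed gradient is passed to a preconditioned optimizer such as Adam \cite{adam}. This changes the problem. The proof of \eqref{old} cancels an error made at one step against its correction at a later step. If the preconditioner changes in between, the two no longer cancel.

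\vspace{1mm}
\noindent\textbf{Contribution.} We find the rate of \PSP\ over all preconditioners of condition number $\kappa$, up to absolute constants and without a gradient bound (Theorem~\ref{thm:main}). Compression and preconditioning interact: the momentum must average over about $\sqrt\kappa\,\tau/\delta$ steps, and otherwise the method can stall on a convex problem with exact gradients (Theorem~\ref{thm:fail}). For MSGD with any momentum, we prove a bound that implies \eqref{old} and has no $T^{-2/3}$ term (Theorem~\ref{thm:msgd}). Finally, we treat optimizers with no bound on the condition number, and show that centering removes the extra factor $\sqrt\kappa$ (Theorem~\ref{thm:gen} and Corollary~\ref{cor}).

\section{Preliminary}
\textbf{Error Feedback.} Error feedback stores what the compressor discards and adds it to the next gradient \cite{seide,sparse,karimireddy}. Stich and Karimireddy \cite{sk} analyzed it for SGD without bounded gradients. Stich \cite{stich} observed that a linear compressor shared by all nodes makes it insensitive to data heterogeneity. We use both ideas.

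\vspace{1mm}
\noindent\textbf{Assumptions.} Norms and inner products are Frobenius unless indicated otherwise.

\begin{assumption}[Smoothness and initial gap]\label{a1}
The function $f$ is $L$-smooth and $f(\bm X_0)-\inf f\le\DF$, where $L,\DF>0$.
\end{assumption}
\begin{assumption}[Stochastic gradient]\label{a2}
Samples are independent across nodes and iterations. For all $i$ and $\bm X$, the matrix $\nabla F(\bm X;\xi^{(i)})$ has mean $\nabla f_i(\bm X)$, and $\E\|\nabla F(\bm X;\xi^{(i)})-\nabla f_i(\bm X)\|^2\le\sigma^2$.
\end{assumption}

\noindent The third assumption of \cite{xie}, the uniform gradient bound, is not needed. Throughout, we write
\[
H=\frac{\tau}{\delta},\qquad s=\frac{\sigma}{\sqrt N},\qquad \alpha=1-\mu,\qquad \nabla_t=\nabla f(\bm X_t),\qquad [\bm x]=\Big(\frac1T\sum_{t=0}^{T-1}\E\|\bm x_t\|^2\Big)^{1/2}.
\]
Thus $[\nabla]^2$ is the quantity bounded by \eqref{old}.

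\vspace{1mm}
\noindent\textbf{QR decomposition.} For $\bm A\in\mathbb R^{m\times r}$, $\mathrm{QR}(\bm A)$ is an $m\times r$ matrix with orthonormal columns whose range contains that of $\bm A$. Our results do not depend on how rank deficiency in QR or ties in the SVD are resolved.

\section{Preconditioned PowerSGD+ and its non-convergence}
Start from $\bm e_0^{(i)}=\bm m_{-1}=0$. Node $i$ draws $\bm g_t^{(i)}=\nabla F(\bm X_t;\xi_t^{(i)})$ and forms $\bm\Delta_t^{(i)}=\bm g_t^{(i)}+\bm e_t^{(i)}$. Symbols without a superscript denote averages over the nodes. If $\tau\mid t$, then $\bm P_t$ consists of the $r$ leading left singular vectors of $\bm\Delta_t$. Otherwise $\bm P_t=\mathrm{QR}(\bm\Delta_t\bm Q_{t-1})$. The iteration continues with
\begin{subequations}\label{alg}
\begin{align}
&\bm Q_t=\bm\Delta_t^\top\bm P_t,\qquad \widehat{\bm\Delta}_t=\bm P_t\bm Q_t^\top,\qquad \bm e_{t+1}^{(i)}=(\bm I-\bm P_t\bm P_t^\top)\bm\Delta_t^{(i)},\\
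&\bm h_t=\widehat{\bm\Delta}_t,\qquad \bm m_t=\mu\bm m_{t-1}+\alpha\bm h_t,\qquad \bm X_{t+1}=\bm X_t-\eta\bm U_t.
\end{align}
\end{subequations}
The base optimizer chooses the direction $\bm U_t$. It may use everything computed so far, including the current sample, and we require only $\E\|\bm U_t\|^2<\infty$. The choice $\bm U_t=\bm m_t$ is the algorithm of \cite{xie} with learning rate $\alpha\eta$.

\begin{definition}[Preconditioned optimizer]
Let $\kappa\ge1$. A base optimizer is $\kappa$-preconditioned if $\bm U_t=\mathcal W_t\bm m_t$, where each $\mathcal W_t$ is a self-adjoint operator on $\mathbb R^{m\times n}$ with spectrum in $[1/\kappa,1]$.
\end{definition}

\noindent The operators need not be diagonal, monotone in $t$, or slowly varying.

\vspace{1mm}
\noindent\textbf{Non-convergence with short momentum.} With exact and uncompressed gradients, every $\kappa$-preconditioned optimizer converges for $\mu=0$ and $\eta=1/L$. Under \PSP, however, each singular direction of a constant gradient may be visited only once in about $H$ steps. The momentum then makes an angle of order $\min\{1,\alpha H\}$ with the gradient. An angle of $2/\sqrt\kappa$ is enough for a preconditioner to destroy descent.

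\begin{theorem}[Non-convergence]\label{thm:fail}
Let $n\ge3r$, $\kappa\ge144$ and $1-\mu\ge 64/(H\sqrt\kappa)$. There exist a convex problem satisfying Assumptions~\ref{a1}--\ref{a2}, with exact and bounded gradients, and a $\kappa$-preconditioned optimizer such that, for every schedule of nonnegative learning rates, \PSP\ satisfies (see proof in Appendix~\ref{app:fail})
\[
\|\nabla f(\bm X_t)\|^2=L\DF\qquad\text{for all }t\ge0.
\]
\end{theorem}

\section{Momentum to ensure convergence}
\textbf{Convergence guarantees.} The compression error $\bm h_t-\bm g_t=\bm e_t-\bm e_{t+1}$ is a difference of consecutive residuals. Momentum averaging therefore reduces it by a factor of order $\alpha$ before the preconditioner acts. Our main result shows that the resulting rate is the true one.

\begin{theorem}[Exact rate of \PSP]\label{thm:main}
Let $\kappa\ge1$ and
\[
\rho=\kappa\sqrt{\frac{L\sigma^2\DF}{NT}}+\kappa^{3/2}\,\frac{\tau L\DF}{\delta T}.
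\]
There are absolute constants $C,c>0$ with the following properties (see proofs in Appendices~\ref{app:conv} and~\ref{app:low}).
\begin{enumerate}
\item[(i)] Set $1-\mu=\min\{(128H\sqrt\kappa)^{-1},\sqrt{L\DF/(s^2T)}\}$ and $\eta=(1-\mu)/(8L)$. Under Assumptions~\ref{a1}--\ref{a2}, \PSP\ with any $\kappa$-preconditioned optimizer satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm X_t)\|^2\le C\rho.
\]
\item[(ii)] Let $n\ge3r$. For every $T\ge1$, $\eta\ge0$ and $\mu\in[0,1)$, there exist a convex problem satisfying Assumptions~\ref{a1}--\ref{a2} and a $\kappa$-preconditioned optimizer for which this average is at least $c\min\{L\DF,\rho\}$.
\end{enumerate}
\end{theorem}

\noindent Division by $s=0$ is read as $+\infty$. Since $\eta=0$ gives $[\nabla]^2\le2L\DF$, the two bounds match for every $T$.

For MSGD, no condition on the momentum is necessary.

\begin{theorem}[MSGD with arbitrary momentum]\label{thm:msgd}
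Let $\bm U_t=\bm m_t$, $\mu\in[0,1)$, $K=H+1/\alpha$ and $\eta=\min\{(8LK)^{-1},\sqrt{\DF/(Ls^2T)}\}$. Under Assumptions~\ref{a1}--\ref{a2} (see proof in Appendix~\ref{app:conv}),
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm X_t)\|^2\le\frac92\sqrt{\frac{L\sigma^2\DF}{NT}}+\frac{20L\DF}{T}\Big(\frac\tau\delta+\frac1{1-\mu}\Big).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:msgd} implies \eqref{old}. Its last term is at most $y=40HL\DF/(\alpha T)$. Under the gradient bound of \cite{xie} we also have $[\nabla]^2\le G^2$, and $\min\{G^2,y\}\le(Gy)^{2/3}$. Finally, $9/2<\sqrt{32}$ and $40^{2/3}<6\sqrt[3]{274}$.
\end{remark}

\noindent\textbf{From PowerSGD+ to centered PowerSGD+.} The factor $\sqrt\kappa$ arises because the residual grows with the gradient itself. Every node already stores $\bm m_{t-1}$ and can subtract it before compressing. \emph{Centered} \PSP\ makes two changes to \eqref{alg}:
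\[
\bm\Delta_t^{(i)}=\bm g_t^{(i)}-\bm m_{t-1}+\bm e_t^{(i)},\qquad \bm h_t=\bm m_{t-1}+\widehat{\bm\Delta}_t .
\]
Compressing relative to a moving reference is an idea from DIANA \cite{diana}. It was combined with error feedback in \cite{stich,econtrol} to handle heterogeneity. Here it makes the required momentum independent of the optimizer. The next theorem covers both variants.

\begin{theorem}[General base optimizers]\label{thm:gen}
Let Assumptions~\ref{a1}--\ref{a2} hold, and let $0<\alpha\le\bar\alpha$ and $\eta=\alpha/(8L)$. Consider any of the following settings:
\begin{enumerate}
\item[(a)] \PSP\ with a $\kappa$-preconditioned optimizer, and $\bar\alpha=(128H\sqrt\kappa)^{-1}$;
\item[(b)] \PSP\ with any optimizer satisfying $\ip{\bm m_t}{\bm U_t}\ge0$, and $\bar\alpha=\frac1{16}\min\{H^{-1},(H^2T)^{-1/3}\}$;
\item[(c)] centered \PSP\ with any optimizer, and $\bar\alpha=(16H)^{-1}$.
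\end{enumerate}
Then, with $R^2=L\DF/(\alpha T)+\alpha s^2$ (see proof in Appendix~\ref{app:conv}),
\[
[\bm m-\nabla]\le3R+\tfrac16[\bm U],\qquad \frac1T\sum_{t=0}^{T-1}\E\ip{\bm m_t}{\bm U_t}\le17R^2+\tfrac12[\bm U]^2 .
\]
If the optimizer is $\kappa$-preconditioned, then also $[\nabla]^2\le100\kappa R^2$.
\end{theorem}

\noindent With exact gradients, setting (a) gives convergence for every fixed $\alpha\le(128H\sqrt\kappa)^{-1}$. The threshold in Theorem~\ref{thm:fail} is therefore sharp up to a constant. With noise, we take
\begin{equation}\label{tune}
\alpha=\min\Big\{\bar\alpha,\sqrt{\frac{L\DF}{s^2T}}\Big\},\qquad\text{which gives}\qquad R^2\le2\sqrt{\frac{L\sigma^2\DF}{NT}}+\frac{L\DF}{\bar\alpha T}.
\end{equation}
The last term equals $16L\DF(H/T)^{2/3}$ in setting (b) when $T\ge H$, and $16HL\DF/T$ in setting (c).

\begin{corollary}\label{cor}
In Theorem~\ref{thm:gen}, choose $\alpha$ as in \eqref{tune}.
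\begin{enumerate}
\item[(i)] In setting (c), every $\kappa$-preconditioned optimizer satisfies
\[
[\nabla]^2\le200\kappa\sqrt{\frac{L\sigma^2\DF}{NT}}+1600\kappa\,\frac{\tau L\DF}{\delta T}.
\]
\item[(ii)] Consider setting (b) or (c). Signum \cite{signum}, with $\bm U_t=R\,\mathrm{sign}(\bm m_t)/\sqrt{mn}$, satisfies $\frac1T\sum_{t<T}\E\|\nabla_t\|_1\le21\sqrt{mn}\,R$ in the entrywise $\ell_1$ norm. Muon \cite{muon}, with $\bm U_t$ equal to $R/\sqrt n$ times an exact polar factor of $\bm m_t$, satisfies $\frac1T\sum_{t<T}\E\|\nabla_t\|_*\le21\sqrt n\,R$ in the nuclear norm.
\item[(iii)] In setting (b), consider Adam without bias correction, given entrywise by
\[
\bm v_{-1}=0,\qquad \bm v_t=\beta_2\bm v_{t-1}+(1-\beta_2)\bm h_t^2,\qquad \bm U_t=\epsilon\,\bm m_t/(\sqrt{\bm v_t}+\epsilon).
\]
For every $\beta_2\in[0,1)$ and $\epsilon>0$, with an absolute constant $C$,
\[
\frac1T\sum_{t<T}\E\|\nabla_t\|\le CR\sqrt{1+s/\epsilon}+CR^{4/3}\big(H\sqrt{L\DF}/\epsilon^2\big)^{1/3}.
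\]
\end{enumerate}
\end{corollary}

\begin{remark}
When $\sigma>0$, the leading term of each bound as $T\to\infty$ has linear speedup in $N$ and does not depend on $\tau$ or $\delta$.
\end{remark}

\begin{remark}
As with \cite[Remark 2]{xie}, the upper bounds do not require an SVD. The restart may use any shared orthogonal projection whose residual has conditional mean square at most $(1-\delta)\|\bm\Delta_t\|^2$. One example is a power step started from $r$ uniformly chosen distinct columns of $\bm I_n$. It clears those columns of the residual and enlarges no other column.
\end{remark}

\noindent\textbf{Connections with other algorithms.} Table~\ref{tab} compares the guarantees for \PSP. Among other low-rank methods, GreedyLore \cite{greedy} has linear speedup with MSGD and an Adam-type update, using a compressor that contracts at every step. The analyses of LDAdam \cite{ldadam} and Comp-AMS \cite{compams} assume bounded gradients and make the preconditioner monotone by an AMSGrad maximum. EF21 with momentum \cite{ef21m} and its Muon version \cite{ef21muon} avoid gradient bounds through a different feedback mechanism. See also \cite{gluon} for Muon-type methods with occasional uncompressed rounds, and \cite{signmuon} for divergence examples under sign compression. The lower bounds of \cite{huang} concern a worst-case compressor, whereas ours concern the compressor that \PSP\ actually uses.

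Without compression, the use of long momentum to handle normalized or adaptively scaled steps appears in \cite{cm,guo,lrj}, and our upper bounds build on that approach. To our knowledge, the momentum threshold and the matching bounds in $\kappa$, $\tau$ and $\delta$ are new.

\begin{table}[t]
\centering\small
\caption{\small Guarantees for \PSP, up to constants, with $L=\DF=\sigma=1$ and $H=\tau/\delta$. The first two rows take $\mu$ fixed. The transient time is the horizon beyond which the noise term dominates.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Result & Optimizer & Gradient bound & Compression term & Transient time & Shown tight\\
\midrule
\cite[Theorem 2]{xie} & MSGD & needed & $(HG/T)^{2/3}$ & $N^3H^4G^4$ & no\\
Theorem~\ref{thm:msgd} & MSGD & none & $H/T$ & $NH^2$ & yes\\
Theorem~\ref{thm:main} & $\kappa$-preconditioned & none & $\kappa^{3/2}H/T$ & $\kappa NH^2$ & yes\\
Centered & $\kappa$-preconditioned & none & $\kappa H/T$ & $NH^2$ & no\\
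\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the rate of \PSP\ with preconditioned optimizers under smoothness and bounded variance alone, and showed that centering improves on this rate. The lower bound is a statement about \PSP\ with constant $\eta$ and $\mu$. For large $\kappa$ it uses non-diagonal preconditioners, so it does not show that Adam itself attains the worst case. Our guarantees for Adam, Signum and Muon require the momentum to be tuned to the horizon, and we do not claim that they are tight.

\appendix
\section{Non-convergence of preconditioned PowerSGD+}\label{app:fail}
All our examples take $f_i=f$. For $0<\gamma\le\sqrt{L\DF}$, define a convex $L$-smooth function $\psi_\gamma$ by
\[
\psi_\gamma(0)=0,\qquad \psi_\gamma'(x)=\min\Big\{\gamma,\ \max\Big\{0,\ \gamma+L\Big(x+\frac{\DF}{2\gamma}\Big)\Big\}\Big\}.
\]
Its slope lies in $[0,\gamma]$ and equals $\gamma$ for $x\ge-\DF/(2\gamma)$. Also $\psi_\gamma(0)-\min\psi_\gamma=\DF/2+\gamma^2/(2L)\le\DF$.

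\begin{lemma}\label{lem:ball}
Let $c_\pm=(1\pm1/\kappa)/2$. If $\|\bm U-c_+\bm m\|\le c_-\|\bm m\|$, then $\bm U=\mathcal W\bm m$ for a self-adjoint $\mathcal W$ with spectrum in $[1/\kappa,1]$.
\end{lemma}
\begin{proof}
The case $\bm m=0$ is trivial. Otherwise write $\bm U=c_+\bm m+c_-\bm y$ with $\|\bm y\|\le\|\bm m\|$. Then $\bm y=\mathcal S\bm m$, where $\mathcal S$ is $\|\bm y\|/\|\bm m\|$ times a reflection or the identity. Take $\mathcal W=c_+\mathcal I+c_-\mathcal S$.
\end{proof}

\noindent In particular, for any fixed $\bm D$ with $\|\bm D\|=1$, the following optimizer is $\kappa$-preconditioned:
\begin{equation}\label{rule}
\bm U_t=c_+\bm m_t-c_-\|\bm m_t\|\bm D.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $k=\lfloor n/r\rfloor\ge3$. Let $\bm E_0,\dots,\bm E_{k-1}\in\mathbb R^{m\times n}$ be disjoint $r\times r$ identity blocks on the diagonal. Choose
\[
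1\ge\theta_0>\dots>\theta_{k-1}>\max\{1-1/k,\sqrt{8/9}\},
\]
and let $\bm D$ be $\sum_i\theta_i\bm E_i$ scaled to unit norm, with blocks $\bm D_i$. Take $\gamma=\sqrt{L\DF}$, $f(\bm X)=\psi_\gamma(\ip{\bm D}{\bm X})$, $\bm X_0=0$, and the optimizer \eqref{rule}. We show that feeding the constant gradient $\gamma\bm D$ to \PSP\ gives $\ip{\bm D}{\bm U_t}\le0$ for all $t$. By induction, the actual iterates then satisfy $\ip{\bm D}{\bm X_t}\ge0$ and $\nabla_t=\gamma\bm D$, as required.

\emph{Step 1: the blocks are served cyclically.} Call $\{l\tau,\dots,l\tau+\tau-1\}$ period $l$. We claim that during period $l$,
\[
\bm h_t=\gamma b_t\bm D_{l\bmod k},\qquad b_{l\tau}=\min\{l,k-1\}\tau+1,\qquad b_t=1\ \text{ if }\tau\nmid t,
\]
and that each step clears the residual of this block. Suppose this holds for the earlier periods. Then $\bm\Delta_{l\tau}=\gamma\sum_i n_i\bm D_i$. Here $n_i=(j-1)\tau+1$ if block $i$ was last served in period $l-j$, and $n_i=l\tau+1$ if it has never been served. The largest count is $b_{l\tau}\le k\tau$. Any smaller count is at most $b_{l\tau}-\tau\le(1-1/k)b_{l\tau}$. Hence $n_i\theta_i$ is uniquely maximized by the first block with the largest count, which is $l\bmod k$, and the SVD selects it.

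The columns of $\bm Q_{l\tau}$ span the coordinates of this block. At each remaining step of the period, the block of $\bm\Delta_t$ is a positive multiple of the identity, so the power step selects it again. This proves the claim.

\emph{Step 2: the momentum is unbalanced.} Write $\bm m_t=\gamma\sum_i\nu_{t,i}\bm D_i$, where $\nu_{t,i}\ge0$ and block indices are taken modulo $k$. Since $b_{t+\tau}\ge b_t$, we have $\nu_{t,i}\le\nu_{t+\tau,i+1}$. Let $t$ lie in period $l$. For $1\le j\le k-2$, block $l-j$ is not served in periods $l$ and $l+1$, so
\[
\nu_{t,l-j-1}\le\nu_{t+\tau,l-j}=\mu^\tau\nu_{t,l-j}.
\]
Put $p=\lfloor(k-1)/2\rfloor\ge k/4$ and $q=\mu^{p\tau}$. Then $\nu_{t,l-j-p}\le q\nu_{t,l-j}$ for $j=1,\dots,p$, and these $p$ pairs of blocks are disjoint.

If $a'\le qa$, then $(1-a')-q(1-a)\ge1-q$, so $(1-a)^2+(1-a')^2\ge(1-q)^2/2$. The angle $\phi\in[0,\pi/2]$ between $\bm m_t$ and $\bm D$ therefore satisfies
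\[
\sin^2\phi=\min_{x\ge0}\frac{\sum_i\theta_i^2(1-x\nu_{t,i})^2}{\sum_i\theta_i^2}\ge\frac{8}{9k}\cdot\frac{p(1-q)^2}{2}\ge\frac{(1-q)^2}{9}.
\]
Since $k\ge3n/(4r)$, we have $p\tau\ge3H/16$, and so $1-q\ge\frac12\min\{1,3\alpha H/16\}$. Thus
\[
\sin\phi\ge\min\{1/6,\ \alpha H/32\}\ge2/\sqrt\kappa .
\]
It follows that $\cos^2\phi\le1-4/\kappa\le(c_-/c_+)^2$. Hence $\ip{\bm D}{\bm U_t}=\|\bm m_t\|(c_+\cos\phi-c_-)\le0$.
\end{proof}

\section{Convergence of PowerSGD+}\label{app:conv}
\textbf{Notations.} Let $\mathcal F_t$ be the history before iteration $t$, and let $\E_t$ denote conditional expectation given $\mathcal F_t$. The noise $\bm\zeta_t=\bm g_t-\nabla_t$ satisfies $\E_t\bm\zeta_t=0$ and $\E_t\|\bm\zeta_t\|^2\le s^2$. All nodes apply the same projection, so in both variants
\[
\bm\Delta_t=\bm e_t+\bm a_t+\bm\zeta_t,\qquad \|\bm\Delta_t\|^2=\|\widehat{\bm\Delta}_t\|^2+\|\bm e_{t+1}\|^2,\qquad \bm h_t=\bm g_t+\bm e_t-\bm e_{t+1}.
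\]
Here $\bm a_t=\nabla_t$ for \PSP, and $\bm a_t=\nabla_t-\bm m_{t-1}$ for the centered variant. If $\tau\mid t$, then $\|\bm e_{t+1}\|^2\le(1-\delta)\|\bm\Delta_t\|^2$, because the $r$ largest of $n$ singular values are removed. All these sequences are square integrable, by induction on $t$.

We use the smoothness bound $\|\nabla f(\bm X)\|^2\le2L(f(\bm X)-\inf f)$ and the estimates
\begin{equation}\label{conv}
\Big[\sum_{l\le t}\mu^{t-l}\bm x_l\Big]\le\frac{[\bm x]}{\alpha},\qquad \Big[\sum_{l\le t}\mu^{t-l}\bm\zeta_l\Big]\le\frac{s}{\sqrt\alpha}.
\end{equation}
The first follows from the triangle inequality, and the second from orthogonality of martingale differences. For a stopping time $\vartheta\le T$, put $[\bm x]_\vartheta^2=\frac1T\E\sum_{t<\vartheta}\|\bm x_t\|^2$.

\begin{lemma}\label{lem:buf}
For any base optimizer and any stopping time $\vartheta\le T$,
\[
[\bm\Delta]_\vartheta\le2H[\bm a]_\vartheta+\sqrt H\,s,\qquad [\widehat{\bm\Delta}]_\vartheta\le2\sqrt H\,[\bm a]_\vartheta+s.
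\]
\end{lemma}
\begin{proof}
The indicator $I_t=\mathbf 1\{t<\vartheta\}$ is $\mathcal F_t$-measurable and nonincreasing in $t$. Set
\[
x_t=\E I_t\|\bm\Delta_t\|^2,\qquad y_t=\E I_t\|\bm e_t\|^2,\qquad q_t=2\E\big(I_t\|\bm\Delta_t\|\|\bm a_t\|\big)+s^2 .
\]
Since
\[
\E_t\|\bm\Delta_t\|^2\le\|\bm e_t+\bm a_t\|^2+s^2\le\|\bm e_t\|^2+2\E_t\ip{\bm\Delta_t}{\bm a_t}+s^2,
\]
we have $x_t\le y_t+q_t$. Also $y_{t+1}\le x_t-\E I_t\|\widehat{\bm\Delta}_t\|^2$ for every $t$, and $y_{t+1}\le(1-\delta)x_t$ when $\tau\mid t$. With $y_0=0$, these inequalities give
\[
x_t\le\sum_{l\le t}(1-\delta)^{\lfloor(t-l)/\tau\rfloor}q_l,\qquad \sum_{t<T}\E I_t\|\widehat{\bm\Delta}_t\|^2\le\sum_{t<T}q_t .
\]
Now $\sum_{j\ge0}(1-\delta)^{\lfloor j/\tau\rfloor}=H$ and $\frac1T\sum_{t<T}q_t\le2[\bm\Delta]_\vartheta[\bm a]_\vartheta+s^2$. Thus $[\bm\Delta]_\vartheta^2\le2H[\bm\Delta]_\vartheta[\bm a]_\vartheta+Hs^2$, which yields the first bound. Substituting it gives $[\widehat{\bm\Delta}]_\vartheta^2\le4H[\bm a]_\vartheta^2+2\sqrt H[\bm a]_\vartheta s+s^2$, which yields the second.
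\end{proof}

\begin{lemma}\label{lem:track}
Let $\alpha H\le1/16$ and $\eta=\alpha/(8L)$. Put $z=[\bm m-\nabla]$ and $u=[\bm U]$. Then
\[
z\le2.1R+\tfrac{\mu}{8}u+4\alpha H[\bm a].
\]
\end{lemma}
\begin{proof}
Set $\nabla_{-1}=0$ and $\bm d_t=\nabla_t-\nabla_{t-1}$. Then $\|\bm d_0\|^2\le2L\DF$, and $\|\bm d_t\|\le\frac\alpha8\|\bm U_{t-1}\|$ for $t\ge1$. The corrected error $\bm Y_t=\bm m_t-\nabla_t+\alpha\bm e_{t+1}$ satisfies $\bm Y_{-1}=0$ and
\[
\bm Y_t=\mu(\bm m_{t-1}-\nabla_t)+\alpha\bm\zeta_t+\alpha\bm e_t=\mu\bm Y_{t-1}-\mu\bm d_t+\alpha\bm\zeta_t+\alpha^2\bm e_t .
\]
Unroll this recursion. Bound the contribution of $\bm d_0$ using $\sum_{t\ge0}\mu^{2t+2}\le1/\alpha$, and bound the other terms by \eqref{conv}. Since $\|\bm e_{t+1}\|\le\|\bm\Delta_t\|$, we obtain
\[
z\le[\bm Y]+\alpha[\bm\Delta]\le\sqrt{\frac{2L\DF}{\alpha T}}+\frac\mu8u+\sqrt\alpha\,s+2\alpha[\bm\Delta].
\]
Lemma~\ref{lem:buf} gives $2\alpha[\bm\Delta]\le4\alpha H[\bm a]+\frac12\sqrt\alpha\,s$. Finally, Cauchy--Schwarz gives $\sqrt{2L\DF/(\alpha T)}+\frac32\sqrt\alpha\,s\le\sqrt{17/4}\,R\le2.1R$.
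\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In all three settings, $\alpha H\le1/16$. By smoothness,
\begin{equation}\label{descent}
f(\bm X_{t+1})\le f(\bm X_t)-\eta\ip{\bm m_t}{\bm U_t}+\eta\|\bm m_t-\nabla_t\|\|\bm U_t\|+\frac{L\eta^2}{2}\|\bm U_t\|^2 .
\end{equation}
Summing and taking expectations gives
\begin{equation}\label{AB}
A:=\frac1T\sum_{t<T}\E\ip{\bm m_t}{\bm U_t}\ \le\ B:=\frac{\DF}{\eta T}+zu+\frac{L\eta}2u^2\ \le\ 8R^2+zu+\frac{u^2}{256}.
\end{equation}
We next bound the term $4\alpha H[\bm a]$ of Lemma~\ref{lem:track}.

In setting (a), $\|\bm m_t\|^2\le\kappa\ip{\bm m_t}{\bm U_t}$. Hence $[\bm a]=[\nabla]\le z+\sqrt{\kappa B}$, and $4\alpha H[\bm a]\le(z+\sqrt B)/32$.

In setting (b), we may drop the inner product in \eqref{descent} and sum along each sample path. This gives
\begin{equation}\label{max}
\E\max_{t\le T}\|\nabla_t\|^2\le2L\,\E\max_{t\le T}\big(f(\bm X_t)-\inf f\big)\le2L\eta TB=\frac{\alpha TB}{4}.
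\end{equation}
Therefore $(4\alpha H[\bm a])^2\le4\alpha^3H^2TB\le B/1024$, and again $4\alpha H[\bm a]\le(z+\sqrt B)/32$.

In both settings, insert $\sqrt B\le\sqrt8R+(z+u)/2+u/16$ into Lemma~\ref{lem:track}. The result is $\frac{61}{64}z\le2.2R+\frac{73}{512}u$, so $z\le3R+u/6$.

In setting (c), $\bm a_t=\bm d_t-(\bm m_{t-1}-\nabla_{t-1})$, so $[\bm a]\le z+\sqrt{2\alpha}\,R+\alpha u/8$. As $4\alpha H\le1/4$, Lemma~\ref{lem:track} gives $\frac34z\le2.2R+u/8$. Once more, $z\le3R+u/6$.

Substitute this bound into \eqref{AB} and use $3Ru\le9R^2+u^2/4$. We obtain $A\le B\le17R^2+u^2/2$, the second assertion. If moreover $\|\bm U_t\|^2\le\ip{\bm m_t}{\bm U_t}$ for all $t$, then
\begin{equation}\label{coco}
u^2\le A\le B\le34R^2,\qquad z\le4R .
\end{equation}
This applies to every $\kappa$-preconditioned optimizer, and then $[\nabla]\le z+\sqrt{\kappa A}\le10\sqrt\kappa\,R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
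Combine $[\nabla]^2\le100\kappa R^2$ with \eqref{tune} in setting (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msgd}]
We use the virtual iterate of \cite{sk,xie}. Let $\bm b_t=\bm e_t+(\mu/\alpha)\bm m_{t-1}$. Direct substitution gives
\[
\bm b_0=0,\qquad \bm m_t=\bm g_t+\bm b_t-\bm b_{t+1},\qquad \bm b_{t+1}=\mu(\bm b_t+\bm g_t)+\alpha\bm e_{t+1}.
\]
By \eqref{conv} and Lemma~\ref{lem:buf},
\[
[\bm b]\le[\bm\Delta]+[\nabla]/\alpha+s/\sqrt\alpha\le2K[\nabla]+\sqrt{2K}\,s .
\]
The sequence $\bm Z_t=\bm X_t-\eta\bm b_t$ satisfies $\bm Z_0=\bm X_0$ and $\bm Z_{t+1}=\bm Z_t-\eta\bm g_t$. Since $2\ip{\nabla f(\bm Z_t)}{\nabla_t}\ge\|\nabla_t\|^2-L^2\eta^2\|\bm b_t\|^2$, smoothness gives
\[
\E_tf(\bm Z_{t+1})\le f(\bm Z_t)-\frac\eta2\|\nabla_t\|^2+\frac{L^2\eta^3}2\|\bm b_t\|^2+\frac{L\eta^2}2\big(\|\nabla_t\|^2+s^2\big).
\]
Sum over $t$ and use $L\eta\le1/(8K)\le1/16$:
\[
\frac{15}{16}[\nabla]^2\le\frac{2\DF}{\eta T}+L\eta s^2+L^2\eta^2\big(8K^2[\nabla]^2+4Ks^2\big)\le\frac{2\DF}{\eta T}+\frac32L\eta s^2+\frac18[\nabla]^2 .
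\]
Thus $[\nabla]^2\le\frac{5\DF}{2\eta T}+2L\eta s^2$. The choice of $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows from $[\nabla]^2\le100\kappa R^2$ and \eqref{tune}.

For (ii), both optimizers have $\|\bm U_t\|\le R$, so $A/R+z\le21R$. The quantity $\ip{\bm m_t}{\bm U_t}/R$ equals $\|\bm m_t\|_1/\sqrt{mn}$ for Signum and $\|\bm m_t\|_*/\sqrt n$ for Muon. Both scaled norms are at most the Frobenius norm, so the triangle inequality gives the claim.

For (iii), we have $\|\bm U_t\|^2\le\ip{\bm m_t}{\bm U_t}$, so \eqref{coco} holds. Define
\[
x=\frac1T\sum_{t<T}\E\|\nabla_t\|,\qquad \Gamma^2=\frac1T\sum_{t<T}\|\nabla_t\|^2,\qquad S^2=\frac1T\sum_{t<T}\|\bm h_t\|^2 .
\]
Let $V_t$ be the sum of the entries of $\bm v_t$. Then $\frac1T\sum_{t<T}V_t\le S^2$ and $\|\bm m_t\|^2\le\ip{\bm m_t}{\bm U_t}(1+\sqrt{V_t}/\epsilon)$. By Cauchy--Schwarz,
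\begin{equation}\label{adamx}
x\le4R+\sqrt{34}\,R\sqrt{1+\E S/\epsilon}.
\end{equation}

We bound $\E S$ by Lenglart's stopping argument \cite{lenglart}. Let $Y=2\sqrt H\,\Gamma+s$. For $y>s$, let $\vartheta$ be the first $t<T$ with $2\sqrt H(\frac1T\sum_{l\le t}\|\nabla_l\|^2)^{1/2}+s>y$, and let $\vartheta=T$ if there is none. This is a stopping time, and it equals $T$ when $Y\le y$. Lemma~\ref{lem:buf} gives $[\bm h]_\vartheta^2\le2(4H[\nabla]_\vartheta^2+s^2)\le2\E\min\{Y,y\}^2$. Hence
\[
\Pr(S>y)\le\Pr(Y>y)+2y^{-2}\E\min\{Y,y\}^2 .
\]
The same inequality is trivial for $0<y<s$. Integrating over $y$ yields $\E S\le5\E Y=5s+10\sqrt H\,\E\Gamma$.

By \eqref{tune}, $\alpha TR^2\le2L\DF$. So \eqref{max} and \eqref{coco} give $\E\max_t\|\nabla_t\|^2\le17L\DF$. Since $\Gamma^2\le\max_t\|\nabla_t\|\cdot\frac1T\sum_t\|\nabla_t\|$, it follows that $\E\Gamma\le(x\sqrt{17L\DF})^{1/2}$. Now \eqref{adamx} becomes
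\[
x\le C'R\sqrt{1+s/\epsilon}+C'R\big(xH\sqrt{L\DF}/\epsilon^2\big)^{1/4}
\]
with $C'$ absolute. One of the two terms is at least $x/2$, which proves (iii).
\end{proof}

\section{Tightness of the rate}\label{app:low}
Several examples use only the first column of $\bm X$, where compression is lossless.

\begin{lemma}\label{lem:exact}
If every $\bm g_t$ is nonzero and supported on the first column, then \PSP\ has $\bm h_t=\bm g_t$ for all $t$.
\end{lemma}
\begin{proof}
Suppose all earlier steps were lossless, so that $\bm\Delta_t=\bm g_t$. An SVD step is lossless because $\bm g_t$ has rank one. At a power step, the first row of $\bm Q_{t-1}$ is nonzero, because $\bm P_{t-1}\bm Q_{t-1}^\top=\bm g_{t-1}$. Thus $\bm g_t\bm Q_{t-1}$ has the same range as $\bm g_t$, and this step is lossless too.
\end{proof}

\noindent In each lemma below, all parameters are given, and the assertion is that some convex problem satisfying Assumptions~\ref{a1}--\ref{a2} and some $\kappa$-preconditioned optimizer attain the bound. We assume $n\ge3r$.

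\begin{lemma}[Large steps]\label{lem:large}
If $\kappa\ge4$ and $L\eta>16\alpha$, one can have $[\nabla]^2\ge L\DF/72$.
\end{lemma}
\begin{proof}
We use the instability of the heavy-ball recursion with a complex eigenvalue; compare \cite{azizian}. Identify $(X_{11},X_{21})$ with $x\in\mathbb C$. Take $f=\frac L2|x|^2$, $|x_0|^2=2\DF/L$, and exact gradients. Let the optimizer multiply these two entries of the momentum by $w=(2+\mathrm i)/4$. Since $|w-c_+|<c_-$, Lemma~\ref{lem:ball} allows this. With lossless compression,
\[
x_{t+1}=(1+\mu-q)x_t-\mu x_{t-1},\qquad x_{-1}=x_0,\qquad q=\alpha L\eta w .
\]
The hypothesis gives $(\operatorname{Im}q)^2>2\alpha^2\operatorname{Re}q$. Each $x_t$ is a nonzero polynomial in $w$. After an arbitrarily small change of $w$ that preserves both strict inequalities, no $x_t$ vanishes. Lemma~\ref{lem:exact} then justifies the recursion.

Let $\lambda_1,\lambda_2$ be its characteristic roots, with moduli $\varrho_1\ge\varrho_2$. Their product is $\mu$, so we can write $\lambda_1=\varrho_1e^{\mathrm i\phi}$ and $\lambda_2=\varrho_2e^{-\mathrm i\phi}$. Suppose $\varrho_1<1$. Then $\varrho_1-\varrho_2\le\alpha$ and $\varrho_1+\varrho_2\le1+\mu$. From $q=1+\mu-\lambda_1-\lambda_2$ we get
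\[
|\operatorname{Im}q|\le\alpha|\sin\phi|,\qquad \operatorname{Re}q\ge1-|\cos\phi|\ge\tfrac12\sin^2\phi,
\]
a contradiction. Hence $\varrho_1\ge1$ and $\varrho_2\le\mu$.

The solution is $x_t/x_0=\chi\lambda_1^t+(1-\chi)\lambda_2^t$, with $\chi=(\lambda_1-\mu)/(\lambda_1-\lambda_2)$. The identity $|\lambda_1-\mu|^2-\mu|\lambda_1-1|^2=\alpha(\varrho_1^2-\mu)$ shows that
\[
|\mu-\lambda_2|=\varrho_2|\lambda_1-1|\le|\lambda_1-\mu| .
\]
Thus $|1-\chi|\le|\chi|$, and so $|\chi|\ge1/2$.

Put $y_t=x_t/(x_0\lambda_1^t)$. Then $(1-\chi)(y_{2t}-\chi)=(y_t-\chi)^2$, that is,
\[
\chi(1+y_{2t}-2y_t)=y_{2t}-y_t^2 .
\]
If $|y_t|$ and $|y_{2t}|$ were both at most $1/6$, this would force $|\chi|\le7/18$. Hence $|x_t|^2+|x_{2t}|^2\ge|x_0|^2/36$ for every $t$. Summing over the $\lceil T/2\rceil$ indices with $2t<T$ gives $\frac1T\sum_{t<T}|x_t|^2\ge|x_0|^2/144$. Multiply by $L^2$.
\end{proof}

\begin{lemma}[Small steps]\label{lem:small}
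If $L\eta\le16\alpha$, one can have $[\nabla]^2=L\DF\min\{1,\kappa/(32\alpha T)\}$.
\end{lemma}
\begin{proof}
Let $\gamma^2$ be the stated value. Take $f=\psi_\gamma(X_{11})$, $\bm X_0=0$, exact gradients and $\bm U_t=\bm m_t/\kappa$. While the slope is $\gamma$, compression is lossless, and $X_{11}$ decreases by at most $\eta\gamma/\kappa$ per step. Since $T\eta\gamma/\kappa\le\DF/(2\gamma)$, the slope is $\gamma$ for all $t<T$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
If $\kappa\ge5$, one can have $[\nabla]^2\ge\frac12\min\{L\DF,\kappa\alpha s^2/400\}$.
\end{lemma}
\begin{proof}
Assume $s>0$ and let $\gamma^2=\min\{L\DF,\kappa\alpha s^2/400\}$. Take $f=\psi_\gamma(X_{11})$ and $\bm X_0=0$. Each node adds independent $\mathcal N(0,\sigma^2)$ noise to entry $(2,1)$. Use \eqref{rule}, with $\bm D$ the unit matrix at entry $(1,1)$. Lemma~\ref{lem:exact} applies almost surely.

Entry $(1,1)$ of $\bm m_t$ is a number $p_t\in[0,\gamma_t]$, where $\gamma_t=\gamma(1-\mu^{t+1})$. Entry $(2,1)$ is a centered Gaussian $\xi_t$ with variance
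\[
\frac{\alpha s^2(1-\mu^{2t+2})}{1+\mu}\ge\frac{\alpha s^2}{2}(1-\mu^{t+1})^2 .
\]
Let $J_t=\mathbf 1\{|\xi_t|<4\gamma_t/\sqrt\kappa\}$. Bounding the Gaussian density by its maximum gives $\E J_t\le8\gamma/\sqrt{\pi\kappa\alpha s^2}\le1/4$. Next,
\[
\ip{\bm D}{\bm U_t}=\frac{p_t}\kappa-c_-\Big(\sqrt{p_t^2+\xi_t^2}-p_t\Big)\le\frac{\gamma_t}\kappa-\frac25\Big(\sqrt{\gamma_t^2+\xi_t^2}-\gamma_t\Big)\le\frac{\gamma_t}{\kappa}(2J_t-1),
\]
where the last step uses $\sqrt{1+16/\kappa}\ge1+5/\kappa$. Hence $\ip{\bm D}{\bm X_t}\ge\frac\eta\kappa\sum_{l<t}\gamma_l(1-2J_l)$. By Markov's inequality, this sum is nonnegative with probability at least $1/2$. On that event $\|\nabla_t\|=\gamma$.
\end{proof}

\begin{lemma}[MSGD]\label{lem:msgdlow}
With $\bm U_t=\bm m_t$, each of the following bounds holds on some problem:
\[
[\nabla]^2\ge\frac14\min\Big\{L\DF,\sqrt{\frac{L\DF s^2}{T}}\Big\},\qquad [\nabla]^2\ge\frac{L\DF}8\min\Big\{1,\frac H{4T}\Big\}.
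\]
\end{lemma}
\begin{proof}
For the first bound, assume $s>0$. Take $f=\frac L2x^2$ with $x=X_{11}$ and $x_0^2=2\DF/L$, and add $\mathcal N(0,\sigma^2)$ noise to this entry at each node. By Lemma~\ref{lem:exact},
\[
x_{t+1}=x_t+\mu(x_t-x_{t-1})-\alpha\eta(Lx_t+\zeta_t),\qquad x_{-1}=x_0 .
\]
Let $\varphi_t$ solve the noiseless recursion with $\varphi_{-1}=\varphi_0=1$. By linearity, $Lx_t=Lx_0\varphi_t+\sum_{j=1}^t(\varphi_j-\varphi_{j-1})\zeta_{t-j}$. Therefore
\[
\E\|\nabla_t\|^2=2L\DF\varphi_t^2+s^2\sum_{j=1}^t(\varphi_j-\varphi_{j-1})^2 .
\]
Let $t_*\in[1,\infty]$ be the first time with $\varphi_t\le1/2$. The right side is at least $L\DF/2$ for $t<t_*$. By Cauchy--Schwarz, it is at least $s^2/(4t_*)$ for $t\ge t_*$. If $t_*\ge T/2$, then $[\nabla]^2\ge L\DF/4$. Otherwise
\[
[\nabla]^2\ge\frac{L\DF\,t_*}{2T}+\frac{s^2}{8t_*}\ge\frac12\sqrt{\frac{L\DF s^2}{T}} .
\]

For the second bound, put $a=\DF/n$ and $b=2\sqrt{L/a}$. Take exact gradients, $\bm X_0=0$, and
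\[
f(\bm X)=\sum_{j=1}^na_j\log\big(1+e^{bX_{jj}}\big),\qquad a_j\in[a/2,a].
\]
Assumption~\ref{a1} holds. As long as the projections select coordinates, $\bm\Delta_t$ is diagonal with positive diagonal entries. Fix a finite history of selections. The $j$th diagonal entry is then a real-analytic function of $a_j$ alone, and it is nonconstant because it vanishes at $a_j=0$. There are countably many histories, so for almost every $(a_1,\dots,a_n)$ no two diagonal entries ever tie. Fix such a choice.

Each SVD now selects $r$ coordinates, and the following power steps keep them. So $\bm X_t$ has at most $r\lceil t/\tau\rceil$ nonzero entries. For $t\le\tau\lfloor n/(2r)\rfloor$, at least $n/2$ diagonal entries are zero, and
\[
\|\nabla_t\|^2\ge\frac n2\cdot\frac{a^2b^2}{16}=\frac{L\DF}8 .
\]
The bound follows because $\tau\lfloor n/(2r)\rfloor\ge H/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
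MSGD is $\kappa$-preconditioned for every $\kappa$. If $\kappa<144$, the larger of the two bounds in Lemma~\ref{lem:msgdlow} is therefore enough.

Let $\kappa\ge144$. If $\alpha\ge64/(H\sqrt\kappa)$, apply Theorem~\ref{thm:fail}. If $L\eta>16\alpha$, apply Lemma~\ref{lem:large}. In either case $[\nabla]^2\ge L\DF/72$.

In the remaining case, the larger of the bounds in Lemmas~\ref{lem:small} and~\ref{lem:noise} is at least an absolute constant times
\[
\min\{L\DF,M\},\qquad M=\frac{\kappa L\DF}{\alpha T}+\kappa\alpha s^2 .
\]
The arithmetic--geometric mean inequality gives $M\ge2\kappa\sqrt{L\DF s^2/T}$. Since $\alpha<64/(H\sqrt\kappa)$, we also have $M\ge\kappa^{3/2}HL\DF/(64T)$. Thus $M\ge\rho/65$, which completes the proof.
\end{proof}

\end{document}
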